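# The price of annealing in graph-constrained social learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the choice model of Avrachenkov, Borkar, Moharir and Shah, each agent picks a neighbor of the previous choice with weight (reward × popularity)$^\alpha$, and $\alpha$ is raised slowly. We ask how good the final choice is. For generic rewards, with probability tending to one as the initial temperature grows, the agents lock in on a local optimum whose reward is at least $|\mathcal E|^{-1/2}$ times the best, where $\mathcal E$ is the edge set. This bound is asymptotically sharp. The best object is found for all generic rewards exactly when the graph is complete multipartite, which corrects the optimality theorem stated for this model. On planar graphs the loss is at most a fixed power of the maximum degree. On graphs of bounded degree with $m$ nodes it can reach $m^{1/2-\delta}$ for any $\delta>0$.

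## I. Introduction

Buyers in an online store and viewers on a video platform favor popular items, and they mostly see items related to the last one chosen. The model of [1] combines these two features. Its choice weights are raised to a power $\alpha$, which is 'annealed' to infinity to represent growing confidence in the crowd. Theorem 4.2 of [1] asserts that the relative frequencies then concentrate on the best objects almost surely.

This assertion is false in general. Its proof places the local maxima of a potential near the corners of the simplex, but does not show that the corner reached is a best one. Yet the scheme does well in the experiments of [1], which start at a high temperature. It is therefore natural to ask what annealing does guarantee. We define the *price of annealing* $\rho(\mathcal G)$ as the worst ratio, over rewards, of the best reward to the one selected from a hot start. We prove the following.

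1. Every graph has $\rho(\mathcal G)\le\sqrt{|\mathcal E|}$, and some graphs of every size $m\ge4$ have $\rho(\mathcal G)\ge\sqrt{|\mathcal E|-6}$.

2. The price is $1$ on complete multipartite graphs, such as stars. On every other graph it is at least $2$.

3. On planar graphs of maximum degree $\Delta$, such as square grids, it is at most $\Delta^{C}$, whatever the number of nodes.

4. Bounded degree alone does not improve the exponent $1/2$ in the first bound.

At $\alpha=1/2$ the population computes a Perron eigenvector and forgets its initial condition. As $\alpha$ approaches $1$ it commits to a node. In between, the potential can fall only at a rate set by the entropy of the traffic on the edges, and widely spread traffic is stable only if it mixes rapidly. A large loss therefore requires a large expanding structure in the graph.

We build on the o.d.e. method and the Lyapunov function for vertex reinforced random walks [3], [16], as adapted in [1]. Benaïm and Raimond [4] describe the limit sets of annealed self-interacting walks with exponential reinforcement. Fixed exponents above $1$ on complete graphs are studied in [5]. Complete multipartite graphs occur in [6], [17] in a different role, as traps of the linearly reinforced walk. The exponent $1/2$ also appears for walks on $\mathbb Z$ [8] and on trees [12]. Unlike classical simulated annealing [11], the present scheme can fail however slowly it is cooled.

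On the deterministic side, annealed replicator dynamics is a known heuristic for finding cliques [7]. The global maximum of our potential is a weighted $p$-spectral radius with $p=1/\alpha$, whose dependence on $p$ is studied in [14]. Our inequality (9) is a version, along trajectories, of a power mean inequality used there. We know of no earlier approximation guarantee for the local maximum that the annealed walk selects.

Section II sets up the model. Section III shows that the process follows stable equilibria, and Section IV derives the guarantee. Section V treats multipartite and planar graphs, and Section VI constructs the bad examples of bounded degree. Three technical lemmas are proved in the appendices.

| Key notation | |
|---|---|
| $\mathcal N(i)$, $\Delta$ | Neighborhood of $i$ (including $i$), and the largest size of one |
| $A$ | Adjacency matrix, with $A_{ii}=1$ |
| $\mathcal S_m$, $e_i$ | Probability simplex and its corners |
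| $\mu^*$, $R$ | $\max_i\mu_i$ and $\mu^*/\min_i\mu_i$ |
| $\Lambda$ | Largest eigenvalue of $[[A_{ij}\sqrt{\mu_i\mu_j}]]$; note $\Lambda\ge\mu^*$ |
| $t(a)$ | Logarithmic time at which the exponent equals $a$ |
| w.h.p. | With probability tending to $1$ as $T(0)\to\infty$, all else fixed |

## II. Problem formulation

**Model:** There are $m\ge2$ objects with rewards $\mu_i>0$. Agent $n$ picks $\xi(n)$, with $\xi(1)$ arbitrary. Let $S_i(n)$ count the choices of $i$ up to time $n$, and put $x_i(n)=S_i(n)/n$. A choice of $i$ at time $n$ reveals $\mu_i+\zeta_i(n)$. The vectors $\zeta(n)$ are i.i.d., centered and square integrable, and $\zeta(n)$ is independent of the past and $\xi(n)$. Observations are positive, so that their powers are defined. Let $\hat\mu_i(n)$ be the mean of the observations of $i$, or $0$ if there are none.

**Graphical constraints:** The objects are the nodes of $\mathcal G=(\mathcal V,\mathcal E)$, where $\mathcal E$ is a set of ordered pairs.

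**(A1)** *$\mathcal G$ is connected, and $\mathcal E$ is symmetric and contains every loop $(i,i)$.*

A node $i$ is a *local optimum* if it has the largest reward in $\mathcal N(i)$.

**Selection policy:** Given the past, with $\xi(n)=i$, the next agent picks $j\in\mathcal N(i)$ with probability

$$(1-\varepsilon(n))\frac{(\hat\mu_j(n)x_j(n))^{\alpha(n)}}{\sum_{k\in\mathcal N(i)}(\hat\mu_k(n)x_k(n))^{\alpha(n)}}+\frac{\varepsilon(n)}{|\mathcal N(i)|}.$$

Here $\alpha(n)=1/T(n)$ and $T(n+1)=(1-b(n))T(n)$.

**(A2)** *$\varepsilon(n)=1/\log(n+3)$, $\ 1>b(n)\downarrow0$, $\ \sum_nb(n)=\infty$ and $b(n)=o(1/(n\log n))$.*

This is the scheme of [1] with the logarithmic exploration rate suggested there. For that rate, the conditions on $b$ are exactly those of Theorem 4.2 of [1]. We study the hot start limit $T(0)\to\infty$.

We use the time $t=\log n$. Let $\alpha_t$ interpolate $\alpha(n)$ linearly, let $\varepsilon_t=1/\log(e^t+3)$, and define $t(a)$ by $\alpha_{t(a)}=a$. Uniformly in $T(0)\ge1$,

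$$\dot\alpha_t/\alpha_t=o(1/t),\qquad \alpha_t\le t^{o(1)}.\tag{1}$$

Hence $t(a)\to\infty$ and $t(a')/t(a)\to\infty$ for $a<a'$ as $T(0)\to\infty$.

For a positive vector $x$, put

$$y_i=\mu_ix_i,\quad f_i=y_i^\alpha,\quad W_i=\sum_{j\in\mathcal N(i)}f_j,\quad Z=\sum_if_iW_i.$$

The kernel $P^\alpha_{ij}(x)=A_{ij}f_j/W_i$ is reversible with respect to $\pi^\alpha_i(x)=f_iW_i/Z$. We write $P^{\alpha,\varepsilon}$ and $\pi^{\alpha,\varepsilon}$ for the kernel with exploration rate $\varepsilon$ and its stationary law. We will often use

$$\pi_i^\alpha(x)/x_i=\mu_iy_i^{\alpha-1}W_i/Z.\tag{2}$$

Replacing each $x_j$ by $x_je^{v_j}$ multiplies (2) by

$$1+(\alpha-1)v_i+\alpha(P^\alpha v)_i-2\alpha\sum_j\pi^\alpha_jv_j+O(|v|^2).\tag{3}$$

## III. Convergence analysis

The first lemma, proved in Appendix I, replaces the process by a perturbed o.d.e.

**Lemma 3.1.** *There is a piecewise linear process $z(t)\in\mathcal S_m$ such that w.h.p., for all $t\ge t(1/8)$, we have $\min_iz_i\ge ct^{-m}$, $|z(t)-x(\lfloor e^t\rfloor)|\le e^{-t/5}$ and*

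$$\dot z=\pi^{\alpha_t,\varepsilon_t}(z)-z+O(e^{-t/5}).\tag{4}$$

*For each $a\in[1/2,1)$, w.h.p. we have on $[t(1/4),t(a)]$ that $\min_iz_i\ge c(m,R,a)>0$ and*

$$\dot z=\pi^{\alpha_t}(z)-z+O(1/t).\tag{5}$$

An *equilibrium* at $a\in[1/2,1)$ is an interior point $p\in\mathcal S_m$ with $\pi^a(p)=p$. This condition has the two equivalent forms

$$f_i^{1/a-1}=\mu_iW_i/Z,\qquad p_i^{1-a}=\mu_i^aW_i/Z.\tag{6}$$

Since $p_j\ge p_iP^a_{ij}$, an equilibrium satisfies

$$p_j^{1-a}\ge p_i/(mR),\qquad j\in\mathcal N(i).\tag{7}$$

Thus the equilibria form a compact subset of the interior.

By (3), the Jacobian of $\pi^a(x)-x$ at $p$, on the tangent space of $\mathcal S_m$, is self-adjoint for the inner product $\sum_iu_iu_i'/p_i$. Its eigenvalues are $a(1+\lambda_k)-1$ for $k\ge2$, where $1=\lambda_1>\lambda_2\ge\cdots$ are the eigenvalues of $P^a(p)$. Call $p$ *stable* if they are all negative, that is, if the spectral gap satisfies

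$$1-\lambda_2>2-1/a.\tag{8}$$

Call $a$ *regular* if the Jacobian is nonsingular at every equilibrium. There are then finitely many equilibria.

At $a=1/2$, equation (6) says that $(\sqrt{p_i})$ is a positive eigenvector of $[[A_{ij}\sqrt{\mu_i\mu_j}]]$ with eigenvalue $Z$. So there is exactly one equilibrium. It is stable and has $Z=\Lambda$.

We call $\mu$ *generic* if it satisfies the following analogue of the hyperbolicity assumption of [1].

**(A3)** *The rewards are distinct, and almost every $a\in(1/2,1)$ is regular.*

**Lemma 3.2.** *Each $a\in(1/2,1)$ is regular for almost every $\mu$. Hence almost every $\mu$ is generic.*

*Proof.* The map $\Theta_i(\phi)=(1/a-1)\phi_i-\log\sum_{j\in\mathcal N(i)}e^{\phi_j}$ acts smoothly on $\mathbb R^m$ modulo constants. At an equilibrium, $\Theta(\log f)=\log\mu$ by (6). The derivative there is $(1/a-1)I-P^a$, which is singular on the quotient exactly when the Jacobian is. Apply Sard's theorem and then Fubini's theorem. ∎

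Next we need to know that noise expels the process from an unstable equilibrium before $\alpha$ has moved appreciably. This finite-horizon relative of Pemantle's theorem [15] is proved in Appendix II.

**Lemma 3.3.** *Let $a$ be regular and let $p$ be an equilibrium that is not stable. The following holds for all large $K$. If $s$ and $\delta$ are deterministic functions of $T(0)$ with $\alpha_s\to a$ and $\delta\to0$, then*

$$\mathbb P\big(|z(t)-p|\le\delta\text{ for all }t\in[s,Ks]\big)\to0.$$

Our potential is $V^\alpha(x)=\frac1{2\alpha}\log Z$. It satisfies $\partial V^\alpha/\partial x_i=\pi_i^\alpha/x_i$, so its derivative along $\dot x=\pi^\alpha(x)-x$ is $\sum_i(\pi_i^\alpha-x_i)^2/x_i$.

**Theorem 3.4.** *If $a\in[1/2,1)$ is regular, the distance from $z(t(a))$ to the set of stable equilibria at $a$ tends to zero in probability.*

*Proof.* Suppose there are $k$ equilibria, and take $K>1$ large enough for Lemma 3.3. Split $[K^{-2k-3}t(a),t(a)]$ into $2k+3$ intervals of the form $[s,Ks]$. By (1) and (5), w.h.p. $z$ stays in a compact subset of the interior on these intervals and satisfies $\dot z=\pi^a(z)-z+o(1)$.

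Fix a small $\delta$ and let $\delta'<\delta/2$. Outside the $\delta'$-balls around the equilibria, $V^a(z)$ increases at a rate bounded below. So each excursion outside these balls has bounded duration. Call an excursion *large* if it leaves the $\delta$-balls too. A complete large excursion gains at least some $c(\delta)>0$ in $V^a$, independently of $\delta'$.

Choose $\delta'$ so that $V^a$ varies by less than $c(\delta)/3$ on each $\delta'$-ball. Then each complete large excursion leads to an equilibrium of higher potential, while other complete excursions return to the same ball. Including the two incomplete ones, there are at most $k+1$ large excursions, and they meet at most $2k+2$ intervals. On some interval, therefore, $z$ stays within $\delta$ of one equilibrium.

Since $\delta$ was arbitrary, this also holds w.h.p. for some deterministic $\delta\to0$. By Lemma 3.3 the equilibrium is w.h.p. stable. Linear stability then keeps $z$ within $o(1)$ of it until $t(a)$. ∎

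## IV. The outcome of the 'annealed' dynamics

The *edge entropy* of a reversible chain $(\pi,P)$ moving along $\mathcal E$ is

$$H=-\sum_{(i,j)\in\mathcal E}\pi_iP_{ij}\log(\pi_iP_{ij})\le\log|\mathcal E|.$$

Write $H^\alpha(x)$ for that of $P^\alpha(x)$. Let $\mathcal H(\sigma)$ be the supremum of $H$ over irreducible reversible chains on $\mathcal G$ with spectral gap at least $\sigma$, with $\sup\emptyset=0$. This nonincreasing function depends only on the graph.

**Lemma 4.1.** *Fix $a\in(1/2,1)$. W.h.p., uniformly for $\alpha\in[1/2,a]$,*

$$V^\alpha(z(t(\alpha)))\ge\log\Lambda-\int_{1/2}^\alpha\frac{H^s(z(t(s)))}{2s^2}\,ds-o(1).$$

*In particular, at time $t(\alpha)$,*

$$Z\ge(1-o(1))\,\Lambda^{2\alpha}|\mathcal E|^{1-2\alpha}.\tag{9}$$

*Proof.* On edges, $\pi_i^\alpha P^\alpha_{ij}=(y_iy_j)^\alpha/Z$. Thus $H^\alpha=\log Z-\alpha\,\partial_\alpha\log Z$, which gives $\partial_\alpha V^\alpha=-H^\alpha/(2\alpha^2)$. If $r$ denotes the error in (5), then

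$$\frac d{dt}V^{\alpha_t}(z)=\sum_i\frac{(\pi_i-z_i)(\pi_i-z_i+r_i)}{z_i}-\frac{\dot\alpha_tH^{\alpha_t}(z)}{2\alpha_t^2}.$$

The sum is at least $-\sum_ir_i^2/(4z_i)\ge-Ct^{-2}$. Integrate from $t(1/2)$, where $V^{1/2}\to\log\Lambda$ in probability by Theorem 3.4. For (9), use $H\le\log|\mathcal E|$. ∎

The next lemma says that the outcome is settled before $\alpha$ reaches $1$. It is proved in Appendix III.

**Lemma 4.2.** *Let the rewards be distinct and let $\delta>0$. For every regular $a$ close enough to $1$, w.h.p. there is a local optimum $o$ such that $|z(t(a))-e_o|<\delta$ and $x(n)\to e_o$ as $n\to\infty$.*

We call this random node $o$ the *outcome*. Our main result is the following.

**Theorem 4.3.** *Under (A1)–(A3), w.h.p. $x(n)\to e_o$ for a local optimum $o$ with*

$$\mu_o\ \ge\ \Lambda\exp\Big(-\frac12\int_0^1\mathcal H(\sigma)\,d\sigma\Big)\ \ge\ \frac{\mu^*}{\sqrt{|\mathcal E|}}.$$

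*Proof.* For regular $s$, Theorem 3.4 and (8) show that

$$\big(H^s(z(t(s)))-\mathcal H(2-1/s)\big)^+\to0$$

in probability. These variables are bounded and almost every $s$ is regular, so their integral over $s$ tends to zero in mean. Substituting $\sigma=2-1/s$ in Lemma 4.1, we get w.h.p.

$$V^a(z(t(a)))\ge\log\Lambda-\frac12\int_0^1\mathcal H(\sigma)\,d\sigma-o(1).$$

The function $V$ is continuous on $[1/2,1]\times\mathcal S_m$, and $V^a(e_o)=\log\mu_o$. So Lemma 4.2 gives the first inequality up to an arbitrarily small error. The error can be dropped because $\mu_o$ takes finitely many values. The second inequality follows from $\mathcal H\le\log|\mathcal E|$ and $\Lambda\ge\mu^*$. ∎

Formally, $\rho(\mathcal G)$ is the least $r$ such that $\mu_o\ge\mu^*/r$ w.h.p. for every generic $\mu$ and every admissible noise. All our bounds on it hold for each schedule satisfying (A2). The lower bounds hold for each admissible noise, including $\zeta\equiv0$.

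## V. Multipartite and planar graphs

A group of mediocre objects that recommend one another can defeat a better object that stands apart.

**Lemma 5.1.** *Let $k$ be a node and let $\emptyset\ne U\subset\mathcal V\setminus\mathcal N(k)$. Then $\rho(\mathcal G)\ge\lambda$, the largest eigenvalue of $[[A_{ij}]]_{i,j\in U}$.*

*Proof.* We may assume $\lambda>1$. Fix $\theta\in(1,\lambda)$. Let $\mu^0$ equal $1$ on $U$, $\theta$ at $k$ and $0$ elsewhere, and take a generic positive $\mu$ close to $\mu^0$. As $\mu\to\mu^0$, we have $\Lambda\to\lambda$, and the equilibrium at $1/2$ satisfies

$$(\Lambda-\mu_k)\sqrt{p_k}=\sum_{j\in\mathcal N(k)\setminus\{k\}}\sqrt{\mu_k\mu_jp_j}\to0.$$

So w.h.p. $z_k(t(1/2))<1/|\mathcal E|$.

Suppose $z_k=1/|\mathcal E|$ at some time in $[t(1/2),t(a)]$, where $a<1$. The other neighbors of $k$ have rewards near $0$, so (2) and (9) give

$$\pi_k^\alpha/z_k\le(\theta/\lambda)^{2\alpha}+\eta+o(1).$$

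Here $\eta\to0$ as $\mu\to\mu^0$, uniformly in $\alpha\in[1/2,1]$. Fix $\mu$ with $\theta/\lambda+\eta<1$. By (5), $z_k$ cannot reach $1/|\mathcal E|$, so $o\ne k$ w.h.p. by Lemma 4.2. Let $\mu\to\mu^0$ and then $\theta\uparrow\lambda$. ∎

A graph is *complete multipartite* if its nodes can be split into parts so that two distinct nodes are adjacent exactly when they lie in different parts.

**Theorem 5.2.** *If $\mathcal G$ is complete multipartite, then $\rho(\mathcal G)=1$. Otherwise $\rho(\mathcal G)\ge2$.*

*Proof.* If $\mathcal G$ is not complete multipartite, it has distinct adjacent nodes $i,j$ and a node $k$ adjacent to neither. Apply Lemma 5.1 with $U=\{i,j\}$, for which $\lambda=2$.

Now let $\mathcal G$ be complete multipartite, with best node $k$. Nodes in other parts are adjacent to $k$, so they are not local optima. Let $i\ne k$ lie in the part of $k$. Then $W_i=f_i+w$ and $W_k=f_k+w$ with the same $w>0$. At the equilibrium for $1/2$, (6) gives

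$$f_k=\frac{\mu_kw}{\Lambda-\mu_k}>\frac{\mu_iw}{\Lambda-\mu_i}=f_i.$$

If $y_k=y_i$ at a later time before $t(a)$, then (2) and (5) give

$$\frac d{dt}\log\frac{y_k}{y_i}=(\mu_k-\mu_i)\frac{y_i^{\alpha-1}W_i}{Z}+o(1)>0.$$

Hence $y_k>y_i$ persists, and $o\ne i$ w.h.p. by Lemma 4.2. ∎

**Corollary 5.3.** *For $m\ge4$, a clique on $m-2$ nodes with a pendant path of two further nodes has $\rho\ge m-2=\sqrt{|\mathcal E|-6}$. The largest price among graphs with $m$ nodes lies in $[m-2,m]$.*

*Proof.* In Lemma 5.1, let $k$ be the end of the path and $U$ the clique. The upper bound follows from Theorem 4.3. ∎

For $m=4$ this graph is the linear topology simulated in [1]. With generic rewards near $(1.9,0,1,1)$, the scheme misses the optimum w.h.p., contrary to Theorem 4.2 of [1].

For planar graphs we use two known results, in which $c$ and $C$ are absolute constants.

* **Separators** [9], [2]. Give the nodes of a planar graph nonnegative weights and costs. There is a set of total cost at most $C(\sum_i\mathrm{cost}(i)^2)^{1/2}$ whose removal leaves no component with more than $2/3$ of the total weight.
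* **Concentration** [13, Section 3.1]. If a reversible chain has spectral gap at least $\sigma$, and $F$ changes by at most $1$ in one step, then $\pi(F\ge\mathbb E_\pi F+r)\le3e^{-cr\sqrt\sigma}$ for $r\ge0$.

**Theorem 5.4.** *There is an absolute constant $C$ such that every planar $\mathcal G$ has $\rho(\mathcal G)\le\Delta^C$.*

*Proof.* Take a reversible chain with gap at least $\sigma\in(0,1)$, and let $k$ maximize $\pi$. Using $\pi$ as both weight and cost gives a separator $S$ with $\pi(S)\le C\sqrt{\pi_k}$.

If $\pi(S)\le1/6$, some union $U$ of the remaining components has $\pi(U)\in[1/6,2/3]$. All flow out of $U$ enters $S$, so the Poincaré inequality for the indicator of $U$ gives $\sigma/18\le\pi(S)$. This last bound also holds if $\pi(S)>1/6$. Hence $\pi_k\ge c\sigma^2$.

Let $\bar d=\sum_i\pi_i\operatorname{dist}(i,k)$. Concentration for $F=-\operatorname{dist}(\cdot,k)$ gives $\pi_k\le3e^{-c\bar d\sqrt\sigma}$. Thus $\bar d\le C\sigma^{-1/2}\log(2/\sigma)$.

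At most $\Delta^{r+1}$ edges start at distance $r$ from $k$, so $\sum_{(i,j)\in\mathcal E}(2\Delta)^{-\operatorname{dist}(i,k)-1}\le1$. Gibbs' inequality yields $H\le(\bar d+1)\log(2\Delta)$. Therefore

$$\mathcal H(\sigma)\le C\sigma^{-1/2}\log(2/\sigma)\log\Delta.$$

This is integrable on $(0,1)$, and Theorem 4.3 applies. ∎

## VI. Bad examples of bounded degree

The loss in Lemma 5.1 is at most $\Delta$. We now build a chain of expanders along which losses multiply. Each is smaller and worse than the one before, apart from a constant bonus at the last. The population is drawn to the last one because concentrating its visits outweighs the loss of reward.

**Theorem 6.1.** *For every $\delta\in(0,1/2)$ there are $\Delta$ and arbitrarily large graphs of maximum degree $\Delta$ with $\rho(\mathcal G)\ge m^{1/2-\delta}$.*

By Theorem 4.3, such graphs have $\rho\le\sqrt{\Delta m}$.

*Proof.* **The graph.** Put $a=1/(1+\delta)$. Choose integers $q,d$ with $q^\delta>4$ and $\eta:=3/\sqrt d<\delta$. By Friedman's theorem [10], for each $k\ge3$ and all large even $n$ there is a simple $k$-regular graph on $n$ nodes whose nontrivial eigenvalues are at most $2\sqrt k$ in modulus. We call these graphs expanders.

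Fix a large even $n_*$. For $\ell\ge2$, take classes $C_0,\dots,C_\ell$ with $|C_r|=n_*q^{2(\ell-r)}$. On each class put a $(qd-1)$-regular expander and all loops. Identify $C_r$ with $C_{r+1}\times\{1,\dots,q^2\}$, and join $(i,s)\in C_r$ to the neighbors of $i$ in a $d$-regular expander on $C_{r+1}$.

A node of $C_r$ then has $q^2d$, $qd$ and $d$ neighbors in $C_{r-1}$, $C_r$ and $C_{r+1}$ respectively, when these classes exist. So $\Delta=(q^2+q+1)d$. Averaging over the neighbors in one class maps functions of mean zero to functions of mean zero, and multiplies the root mean square by at most $\eta$.

Put $\kappa=q^{-1/a}$ and $B=\Delta/\kappa$. Let $\mu^0$ equal $(4q^{\delta-1})^r$ on $C_r$ for $r<\ell$, and $B(4q^{\delta-1})^\ell$ on $C_\ell$. By Lemma 3.2 we can take a generic $\mu$ arbitrarily close to $\mu^0$ for which $a$ is regular. We show that $o\in C_\ell$ w.h.p.

**Step 1: until $t(a)$, the state is nearly constant on classes.** Write $\log z=\log\bar x+v$, where $\bar x$ is constant on classes and $v$ has mean zero on each class. Let $\|v\|$ be the largest root mean square of $v$ over a class.

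Apply (3) at $\bar x$ with rewards $\mu^0$. The term $\sum_j\pi_jv_j$ vanishes. The vector $P^\alpha v$ has mean zero on each class, and $\|P^\alpha v\|\le\eta\|v\|$. The factor $\pi_i/\bar x_i$ is constant on classes and bounded below. Since $\alpha(1+\eta)\le a(1+\eta)<1$, (5) gives, almost everywhere on $[t(1/2),t(a)]$,

$$\frac d{dt}\|v\|\le-c\|v\|+C\big(\|v\|^2+|\mu-\mu^0|+1/t\big).$$

The constants are uniform for $\mu$ near $\mu^0$. The Perron vector for $\mu^0$ is constant on classes, because the matrix preserves such vectors, and it depends smoothly on the rewards. Hence $\|v\|\le C'|\mu-\mu^0|+o(1)$ throughout the interval.

By Theorem 3.4 and compactness, if $\mu$ is close enough to $\mu^0$, then $z(t(a))$ is w.h.p. as close as we wish to an equilibrium for $\mu^0$ that is constant on classes.

**Step 2: every such equilibrium peaks on $C_\ell$.** Write $f=q^rg_r$ on $C_r$, with $g_{-1}=g_{\ell+1}=0$. Then (6) becomes

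$$g_r^\delta=\nu_r(g_{r-1}+g_r+g_{r+1}),\qquad\text{with }\nu_{r+1}\ge4\nu_r.$$

If $r<\ell$ were the first index with $g_{r+1}\le g_r$, we would have

$$g_r^\delta\le3\nu_rg_r<\nu_{r+1}g_r\le g_{r+1}^\delta,$$

a contradiction. So $g$ is strictly increasing. These equilibria form a compact set. Hence, with $Y=\max_{i\in C_\ell}y_i$, w.h.p. at time $t(a)$ we have

$$y_j<\kappa^kY\qquad\text{for }j\in C_{\ell-k},\ 1\le k\le\ell.\tag{10}$$

**Step 3: (10) persists until $t(a')$ for each $a'\in(a,1)$.** Suppose equality first occurs at $j\in C_{\ell-k}$. Every neighbor of $j$ then has $y\le\kappa^{k-1}Y$. Also $\kappa^{2\alpha-1}\le\kappa^{2a-1}=q^{\delta-1}$. For any $i\in C_\ell$ with $y_i=Y$, and $\mu$ near $\mu^0$, it follows that

$$\mu_jy_j^{\alpha-1}W_j\le\mu_j\,B\,q^{k(\delta-1)}Y^{2\alpha-1}\le\tfrac12\mu_iY^{2\alpha-1}\le\tfrac12\mu_iy_i^{\alpha-1}W_i.$$

By (2) and (5), $y_j/Y$ has negative left derivative at that time, which is impossible.

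Lemma 4.2 now gives $o\in C_\ell$ w.h.p. Thus $\rho\ge(q^{1-\delta}/4)^\ell/(2B)$, while $m\le2n_*q^{2\ell}$. Since $q^{1-\delta}/4>q^{1-2\delta}$ and $B,n_*$ do not depend on $\ell$, the claim follows for large $\ell$. ∎

## Appendix I

**Proof of Lemma 3.1.** The three estimates below hold for all $n\ge n_0$, except on an event whose probability tends to zero as $n_0\to\infty$, uniformly in $T(0)$.

First, in any $m$ consecutive steps before time $n$, a given node is visited with conditional probability at least $\beta_n=(\varepsilon(n)/m)^m$. Azuma's inequality gives $S_i(n)\ge\lfloor n/m\rfloor\beta_n-n^{2/3}$. Hence $x_i(n)\ge c(\log n)^{-m}$.

Second, $\hat\mu_i(n)-\mu_i=\Xi_i(n)/S_i(n)$, where

$$\Xi_i(n)=\sum_{k\le n}\mathbb I\{\xi(k)=i\}\zeta_i(k)$$

is a martingale of variance $O(n)$. Doob's inequality on dyadic intervals gives $|\Xi_i(n)|\le n^{3/5}$. Hence $|\hat\mu(n)-\mu|\le n^{-1/3}$.

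Third, cut time into blocks $(n,n']$ with $n'=n+\lceil n^{3/4}\rceil$. By Azuma's inequality, the number of visits to each node in a block is within $n^{1/2}$ of the sum of the conditional probabilities of those visits.

Let $z$ interpolate $x$ linearly in $t$ between the ends of blocks. Fix $t$ in a block and put $P=P^{\alpha_t,\varepsilon_t}(z(t))$. By (1) and the first two estimates, every kernel used in the block is within $n^{-1/4+o(1)}$ of $P$. By the third, the empirical law $\nu$ of the block satisfies $\|\nu P-\nu\|_1\le n^{-1/4+o(1)}$.

All entries of $P^m$ are at least $\beta_{n'}$. Doeblin's contraction therefore gives

$$\|\nu-\pi^{\alpha_t,\varepsilon_t}(z(t))\|_1\le m\beta_{n'}^{-1}\|\nu P-\nu\|_1\le n^{-1/4+o(1)}.$$

Since $x(n')-x(n)=(1-n/n')(\nu-x(n))$, this proves (4).

Now let $\alpha_t\le a$ and write $\pi=\pi^{\alpha_t,\varepsilon_t}(z)$. For $j\in\mathcal N(i)$ we have $\pi_j\ge c_0\pi_iz_j^a$, with $c_0=1/(2mR)$. By (4), the function $w=z_j^{1-a}-(1-a)c_0z_i$ satisfies

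$$\dot w\ge-(1-a)w-o(1).$$

Thus $w\ge-o(1)$ on $[t(1/4),t(a)]$. Following paths from a node with $z_i\ge1/m$ bounds all coordinates below. On the resulting compact set, stationary laws are smooth in $\varepsilon$, which gives (5). ∎

## Appendix II

**Proof of Lemma 3.3.** Let $J$ be the Jacobian at $p$, and use the norm for which it is self-adjoint. Let $2\lambda$ be its least positive eigenvalue, and take $K$ with $(K-2)\lambda>1$. Put $n=\lceil e^s\rceil$. Say that the process *stays* if $(x(k),\hat\mu(k))$ is within $\delta$ of $(p,\mu)$ for $n\le k\le n^{K-1}$. By Appendix I, after enlarging $\delta\to0$, it suffices to show that staying has vanishing probability.

Suppose instead that it has probability at least $q>0$ along a sequence of $T(0)$. Run two copies that agree up to time $n$ and are conditionally independent afterwards. Both stay with probability at least $q^2$. We condition on being within $\delta$ of $(p,\mu)$ at time $n$, which affects only the constants in the moment bounds below.

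**Decomposition.** Put $\theta(k)=(x(k),\hat\mu(k),\alpha(k),\varepsilon(k))$, and stop both copies when either leaves a small fixed neighborhood of $(p,\mu,a,0)$. In this neighborhood the kernel $P_\theta$ and its stationary law $\pi_\theta$ are smooth in $\theta$. So is the centered solution of the Poisson equation $\psi_\theta(i)-P_\theta\psi_\theta(i)=e_i-\pi_\theta$. As in [18], write

$$x(k+1)-x(k)=\frac{\pi_{\theta(k)}-x(k)+M(k+1)}{k+1}+r(k),\tag{11}$$

where

$$M(k+1)=\psi_{\theta(k)}(\xi(k+1))-P_{\theta(k)}\psi_{\theta(k)}(\xi(k)),$$

$$r(k)=\frac{P_{\theta(k)}\psi_{\theta(k)}(\xi(k))-P_{\theta(k)}\psi_{\theta(k)}(\xi(k+1))}{k+1}.$$

The $M(k)$ are bounded martingale differences. Since $\mathbb E|\theta(k+1)-\theta(k)|=O(1/k)$, summation by parts gives $\mathbb E\sup_l|\sum_{j=k}^lr(j)|=O(1/k)$. Before stopping, $\hat\mu_i(k)-\mu_i=\Xi_i(k)/S_i(k)$ is $O(k^{-1/2})$ in mean.

Let $u_j$ be the difference of the two copies of $x$ at time $\lceil ne^j\rceil$. Let $u^+$ and $u^-$ denote the components of a vector $u$ in the positive and negative eigenspaces of $J$, and put $\phi(u)=|u^+|-|u^-|$.

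**The copies separate.** Fix an integer $\tau$. By (11) and Gronwall's inequality, both copies remain within $o(1)$ of $(p,\mu)$ on $[n,ne^\tau]$, in probability. In particular, the empirical law of $\xi$ on $[n,cn]$ tends to $p$ for $1<c\le e^\tau$. So the averaged conditional covariances of $M$ converge to

$$\Gamma=\sum_ip_i\operatorname{Cov}_{P^a(i,\cdot)}(\psi),\qquad \psi=\psi_{(p,\mu,a,0)}.$$

This matrix is nondegenerate on the tangent space. Indeed, $w^T\Gamma w=0$ makes $w\cdot\psi$ constant on each $\mathcal N(i)$, and hence constant by (A1). The Poisson equation then makes $w$ constant.

The increments of $\Xi$ are conditionally uncorrelated with $M$ and satisfy Lindeberg's condition. Subtract the two copies of (11), linearize, and apply the martingale functional central limit theorem to $M$ and $\Xi$ jointly. The common value $\Xi(n)$ cancels to leading order, and we get

$$\sqrt n\,u_\tau\Rightarrow G_\tau=\int_0^\tau e^{J(\tau-t)}\big(e^{-t/2}dB_t+\Upsilon_t\,dt\big).$$

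Here $B$ is a Brownian motion with covariance $2\Gamma$. The centered Gaussian process $\Upsilon$ comes from the difference of the reward estimates. It is independent of $B$ and has $\mathbb E|\Upsilon_t|=O(e^{-t/2})$.

As $\tau\to\infty$, $G_\tau^-$ is bounded in mean, while the Gaussian vector $G_\tau^+$ has variance tending to infinity. So $\phi(G_\tau)\to\infty$ in probability.

**The separation grows.** If both copies stay, (11) and Gronwall's inequality give

$$|u_{j+1}-e^Ju_j|\le o(1)|u_j|+\eta_j.$$

Here $\eta_j$ is a constant times the largest partial sum, over the block, of the terms due to $M$, $r$ and $\hat\mu-\mu$. By Doob's inequality and the bounds above, $\mathbb E\eta_j\le C(ne^j)^{-1/2}$. Therefore $\phi(u_{j+1})\ge e^\lambda\phi(u_j)-2\eta_j$, and for $j\ge\tau$,

$$\phi(u_j)\ge e^{\lambda(j-\tau)}\Big(\phi(u_\tau)-2\sum_{i\ge\tau}\eta_i\Big).$$

For large $\tau$ and then large $n$, the bracket exceeds $n^{-1/2}$ with probability at least $1-q^2/2$. With positive probability this happens and both copies stay. Taking $j=\lfloor\lambda^{-1}\log n\rfloor$ then gives $\phi(u_j)\ge c\sqrt n$, which is impossible in the simplex. ∎

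## Appendix III

**Proof of Lemma 4.2.** Near the boundary of the simplex, exploration is no longer a small perturbation of the stationary law. We therefore construct a moving box that traps solutions of (4).

**Step 1: stable equilibria approach local optima.** Let $\bar p$ be a limit of stable equilibria as $a\uparrow1$. If $i,j$ are not adjacent, a test function of mean zero supported on $\{i,j\}$ shows that $\lambda_2\ge\min(P^a_{ii},P^a_{jj})$. By (8), $\lambda_2<1/a-1\to0$. So the support of $\bar p$ is a clique.

On this clique the limits of $W_i$ agree, and (6) gives $\mu_iW_i=Z$ in the limit. The rewards are distinct, so $\bar p=e_o$ for some $o$. For $j\in\mathcal N(o)$, (6) gives $1\ge p_j^{1-a}\to\mu_j/\mu_o$. Thus $o$ is a local optimum.

**Step 2: the box.** Fix a local optimum $o$. The *level* of a node is its distance from $o$. Put

$$\omega=(1-\alpha)^+,\quad L=\log(1/\varepsilon),\quad c_1=\log(12m^2R),\quad\gamma=m+c_1,\quad\theta_r=(2\gamma)^{m-r}.$$

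Let $g_*$ be a large constant. Set $h_0=u_0=1$, and for $1\le r<m$ define

$$h_r=\min\{(\gamma/\omega)^r,\ L+c_1\},\qquad g_r=g_*+2c_1(m-r)+\theta_r\omega h_r,$$

$$u_r=u_{r-1}e^{-h_r},\qquad U_r=u_{r-1}e^{-g_r},$$

with $\gamma/0=\infty$. Then $h_r$ is nondecreasing and $\omega h_{r+1}\le\gamma h_r$. In particular, $U_1$ is bounded below uniformly in $\omega$ and $\varepsilon$.

The box is the set of $x\in\mathcal S_m$ with $u_r\le x_j\le U_r$ for every $j$ at level $r\ge1$. We claim that for large $g_*$, and then small $\omega$ and $\varepsilon$, there is a constant $\vartheta<1$ such that $\pi=\pi^{\alpha,\varepsilon}(x)$ satisfies, throughout the box,

$$2u_r\le\pi_j\le\vartheta U_r\qquad\text{for }j\text{ at level }r\ge1.\tag{12}$$

**Step 3: the upper bound in (12).** In the box, $x_o\ge1-me^{-g_*}\ge1/2$. So a node $i$ at level $r\ge1$ has a neighbor with frequency at least $u_{r-1}/2$. For $j\in\mathcal N(i)$ at level $r$ or $r+1$, this gives

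$$P^{\alpha,\varepsilon}_{ij}\le\varepsilon+2R(x_j/u_{r-1})^{1-\omega}\le\eta:=\varepsilon+2Re^{-g_*/2}.$$

Also $P^{\alpha,\varepsilon}_{oj}\le\eta$ for $j\ne o$. We may assume $6m^2\eta\le1$.

Let $\Pi_r$ be the stationary mass of level $r$. The flows between consecutive levels balance, and from any level $r\ge1$ the chain steps down with probability at least $1/2$. Hence $\Pi_{r+1}\le2m\eta\Pi_r$, which gives $\pi_o\ge1/2$. For $r\ge1$ the same balance gives

$$\Pi_{r+1}\le2m\Pi_r\big(\varepsilon+2R(U_{r+1}/u_{r-1})^{1-\omega}\big).\tag{13}$$

At level $1$, stationarity gives

$$\pi_j\le\varepsilon+(y_j/y_o)^{1-\omega}+3m\eta\Pi_1.$$

Let $X$ be the largest frequency at level $1$. There $\mu_j<\mu_o$. So for large $g_*$ and small $\varepsilon$ there is a constant $\vartheta_1<1$ with

$$\pi_j\le2\varepsilon+\vartheta_1X^{1-\omega}\qquad\text{at level }1.\tag{14}$$

Since $X\le U_1$ and $U_1$ is bounded below, this is at most $\vartheta U_1$ for small $\omega$ and $\varepsilon$, where $\vartheta=(1+\vartheta_1)/2$.

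Inductively, if $\Pi_r\le mU_r$, then (13) gives

$$\frac{\Pi_{r+1}}{U_{r+1}}\le2m^2\Big(e^{h_r+g_{r+1}-g_r-L}+2R\,e^{\omega(h_r+g_{r+1})-g_r}\Big).$$

When $\omega\theta_1\le1$, the first exponent is at most

$$h_r+\omega\theta_{r+1}(h_{r+1}-h_r)-2c_1-L\le h_{r+1}-2c_1-L\le-c_1.$$

The second is at most $\omega h_r(1+\gamma\theta_{r+1}-\theta_r)-2c_1\le-c_1$. Thus $\Pi_{r+1}\le U_{r+1}/2$, as required.

**Step 4: the lower bound in (12).** By induction, a node $j$ at level $r$ has a neighbor $i$ with $\pi_i\ge u_{r-1}/2$. If $h_r=L+c_1$, then $\pi_j\ge\varepsilon u_{r-1}/(2m)\ge2u_r$.

Otherwise $\alpha<1$ and $\omega h_r=\gamma h_{r-1}$, so

$$u_{r-1}u_r^{-\omega}\ge e^{\omega h_r-mh_{r-1}}\ge e^{c_1}.\tag{15}$$

Then $\pi_j\ge u_{r-1}u_r^{1-\omega}/(4mR)\ge2u_r$. This proves (12).

**Step 5: entering the box.** Let $p$ be a stable equilibrium near $e_o$ at an exponent $a$ near $1$, and put $\omega=1-a$. For large $T(0)$, the box at time $t(a)$ has $h_r=(\gamma/\omega)^r$ and does not depend on $T(0)$. By (7), (15) and induction, $p_j>u_r$ at level $r$.

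Let $M_r$ be the largest $p_j$ at levels $r$ and above. By (6), $M_1^\omega$ is bounded away from $1$ as $a\uparrow1$, and $M_{r+1}^\omega\le CM_r^{1/2}$. Hence $-\log M_r\ge c\,\omega^{-r}$, whereas $-\log U_r=O(\omega^{1-r})$. So $p$ is interior to the box when $a$ is close to $1$.

By Step 1 and Theorem 3.4, w.h.p. $z(t(a))$ is within $\delta$ of $e_o$ and inside the box of $o$, for some local optimum $o$.

**Step 6: staying in the box.** Where $h_r=(\gamma/\omega)^r$, we have $1/\omega\le h_r\le L+c_1$. So the time derivatives of $\log u_r$ and $\log U_r$ are $O(|\dot L|+L^2|\dot\omega|)$. This is $o(1)$ by (1), since $L\sim\log t$.

By (4) and (12), the derivative of $\log z_j$ is at least $1-o(1)$ on a lower face and at most $\vartheta-1+o(1)$ on an upper face. Hence $z$ never leaves the box.

Once $\alpha\ge1$, we have $\omega=0$ and $U_r=O(\varepsilon)$ for $r\ge2$. At level $1$, (14) gives $\dot X\le-(1-\vartheta_1)X+o(1)$. Therefore $z(t)\to e_o$, and so $x(n)\to e_o$. ∎
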